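# Bottleneck Problems Near the Diagonal: Approximating Entropy Contraction and Modified Log-Sobolev Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance $R-\mathsf{IB}(R)$ between the information bottleneck curve and the diagonal measures how far two random variables are from having $R$ nats in common. Its slope at the origin is one minus the strong data processing constant. The continuous-time counterpart of this slope is the modified log-Sobolev constant of a Markov chain. These quantities can be exponentially small, and they are defined by non-convex problems. We first show that a single convex program of polynomial size determines the whole gap curve within a factor $O(\log(2+H(X)/\delta))$, for any rate slack $\delta$.

We then turn to the two constants. On $n$ points, we approximate both within a factor $O(\log\log n)$ in deterministic polynomial time, and within $O(\sqrt{\log\log n\cdot\log\log\log n})$ in quasi-polynomial time. No assumption is made on reversibility, sparsity or the smallest probability $P_*$. The best general polynomial-time guarantee previously known to us is $O(\log(1/P_*))$. Along the way, we prove that a defective entropy inequality and a spectral gap together imply a tight one.

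## I. Introduction

Many problems in information theory and probability ask how much information a channel must destroy. The *information bottleneck* [2] gives one formulation. For $(X,Y)\sim P_{XY}$, it is defined by
$$\mathsf{IB}(R):=\sup I(Y;T)\quad\text{subject to}\quad I(X;T)\le R,$$
where the supremum is over Markov chains $Y-X-T$. Data processing gives $\mathsf{IB}(R)\le R$. Our subject is the *diagonal gap*
$$\mathsf G(R):=R-\mathsf{IB}(R)=\min\{I(X;T|Y):\ I(X;T)\ge R\},\qquad 0\le R\le H(X).$$

This function appears three times in the study of bottleneck problems by Asoodeh and Calmon [1]. It vanishes at a positive rate only if $X$ and $Y$ have a common part in the sense of Gács and Körner [3]. It is bounded from below for Gaussian channels in [1, Lemma 3]. Finally, by [1, Theorem 4], which rests on [4], [5], its slope at the origin is
$$\rho:=1-\mathsf{IB}'(0)=\inf_{Q_X\ne P_X}\frac{D(Q_X\|P_X)-D(Q_Y\|P_Y)}{D(Q_X\|P_X)}.\tag{1}$$
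The evaluation method of [1] computes a convex envelope over the probability simplex, which is feasible only for very small alphabets.

The constant (1) is of interest well beyond the bottleneck. For a Markov kernel it is the rate of entropy decay. Its continuous-time version is the *modified log-Sobolev constant* [6], and the constants of approximate tensorization of entropy [7] are special cases. In these applications $\rho$ is typically small and its order of magnitude is what matters. Knowing $\mathsf{IB}'(0)$ to within one percent does not determine that order of magnitude.

We give multiplicative approximations of the gap itself. The contributions are as follows.

- We show that the entropy inequality behind (1) need only be tested against a short, explicit list of decoders, namely the rows of powers of a resolvent. Each test is a convex problem (Theorem 1).
- We give one convex program of polynomial size whose value lies between $\mathsf G(R)$ and $O(\log(2+H(X)/\delta))\cdot\mathsf G(R+\delta)$. Its solution is an encoder (Theorem 2).
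- We prove that a constant additive defect in the entropy inequality can be removed using the spectral gap (Theorem 3).
- We improve the list of decoders by repeated Bayesian resampling (Theorem 4). This gives the main result (Theorem 5): both $\rho$ and the modified log-Sobolev constant can be approximated within $O(\log\log n)$ in polynomial time, and within $(\log\log n)^{1/2+o(1)}$ in quasi-polynomial time.

### A. Related Work

Bruno and Vaccaro [9] proved that exact computation of $\mathsf{IB}$ is NP-hard. Faust and Fawzi [10] developed semidefinite relaxations for log-Sobolev, modified log-Sobolev and strong data processing constants. They prove convergence in the log-Sobolev case, without a bound on the level required. To our knowledge, the best general polynomial-time approximation of $\rho$ is the spectral gap, which is accurate within $O(\log(1/P_*))$ [8], [6].

The closest earlier result concerns the *ordinary* log-Sobolev constant. Diaconis and Saloff-Coste [8] showed that, for reversible chains, the $L^2$ mixing time determines it within $O(\log\log(1/P_*))$. Hermon and Peres [11] characterized it up to a constant factor by a minimum over subsets.

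These results do not carry over to the modified constant. The complete graph and a bounded-degree expander have spectral gaps of the same order, and also log-Sobolev constants of the same order. Their modified constants differ by a factor of order $\log n$ [6]. For reversible chains, the ordinary and modified constants are comparable up to the logarithm of the inverse of the smallest nonzero transition probability [12].

Our proofs adapt several known ideas. Tilting a chain so that it preserves a prescribed law goes back to Donsker and Varadhan [13]. Random walks from single points are used for bottleneck clustering in [14] and for finding non-expanding sets in [15]. Theorem 3 is an analogue of Rothaus's lemma [16], and its proof uses truncation as in [17]. The analysis of resampling uses Barron's chain-rule bound for Bayes predictors [18].

### B. Notation

Alphabets are finite, $|\mathcal X|=n\ge2$, and logarithms are natural unless a base is shown. We write $P=P_X$ and assume $P_*:=\min_xP(x)>0$. For $f>0$, let
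$$P(f):=\sum_xP(x)f(x),\qquad \mathrm{Ent}(f):=P(f\log f)-P(f)\log P(f).$$
Thus $\mathrm{Ent}(Q/P)=D(Q\|P)$. We set $\log_+:=\max\{\log,0\}$ and $\Lambda_n:=\max\{1,\log_2\log n\}$. The function
$$d(a,c):=a\log(a/c)-a+c$$
is nonnegative, jointly convex and homogeneous of degree one.

## II. The Diagonal Gap: Definitions and Convex Tests

We treat two settings together. Each has a *dissipation* $\mathcal N$ and a $P$-reversible Markov generator $M$.

**Channels.** Let $P_{XY}$ have a connected support graph, since otherwise $\rho=0$. With $\bar f(y):=\mathbb E[f(X)|Y=y]$, put
$$\mathcal N(f):=\mathbb E\,d\big(f(X),\bar f(Y)\big),\qquad M:=K-I,$$
where $K(x,x'):=\sum_yP_{Y|X}(y|x)P_{X|Y}(x'|y)$.

**Generators.** Let $L$ be an irreducible Markov generator with stationary law $P$ and time reversal $L^*$. Put
$$\mathcal N(f):=\sum_{x\ne y}P(x)L(x,y)\,d\big(f(x),f(y)\big),\qquad M:=L+L^*.$$

We abbreviate $\mathcal N(Q):=\mathcal N(Q/P)$. This equals $D(Q\|P)-D(Q_Y\|P_Y)$ for a channel, and $-\frac{d}{dt}D(Qe^{tL}\|P)\big|_{t=0}$ for a generator. Hence
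$$\rho:=\inf_{f>0\text{ non-constant}}\frac{\mathcal N(f)}{\mathrm{Ent}(f)}$$
is (1) in the first setting and the modified log-Sobolev constant in the second. Let $\lambda>0$ be the spectral gap of $M$. The results of this section are proved in Appendix A.

**Lemma 1.** *The functional $\mathcal N$ is convex, is homogeneous of degree one, and vanishes on constants. Moreover,*
$$\lambda\,\mathsf{var}_P(\sqrt f)\le\mathcal N(f)\qquad\text{and}\qquad \lambda P_*/4\le\rho\le\lambda .$$

### A. Testing Against Decoders

Deciding whether $\rho\ge\kappa$ means comparing two convex functions of $Q$. The problem becomes convex once $D(Q\|P)$ is replaced by a linear minorant. We refer to a distribution $q$ on $\mathcal X$ as a *decoder*.

**Definition 1.** The *value* of a positive decoder $q$ at rate $\kappa>0$ is
$$\mathsf v_\kappa(q):=\sup_{Q>0}\Big\{\mathbb E_Q\log\frac qP-\frac{\mathcal N(Q)}{\kappa}\Big\}.$$

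Since $\mathbb E_Q\log(q/P)\le D(Q\|P)$, a decoder of positive value proves that $\rho<\kappa$. We seek a short list of decoders for which a converse holds. It is built from the positive Markov kernel
$$S:=\kappa(\kappa I-M)^{-1},$$
which runs $M$ for an exponential time of mean $1/\kappa$.

The analysis compares $S$ with a kernel that depends on the unknown $Q$. The algorithms never compute that kernel.

**Lemma 2 (Tilted kernel).** *Let $Q>0$ and $\nu:=\mathcal N(Q)/\kappa$. There is a positive $Q$-reversible Markov kernel $S_Q$ with the following properties.*

1. $\sum_xQ(x)\,D\big(S_Q(x,\cdot)\|S(x,\cdot)\big)\le\nu$.
2. *Let $V-X_0-X_1$ be a Markov chain with $X_0\sim Q$ and $X_1\sim S_Q(X_0,\cdot)$. Let $Q_v$ be the law of $X_1$ given $V=v$. Then*
$$\mathbb E\,\mathcal N(Q_V)/\kappa\le\nu+I(V;X_0)-I(V;X_1).$$

So if side information decays slowly under $S_Q$, then its posteriors have small dissipation. A decoder close to such a posterior would have a large value. Conversely, decoders of small value force side information to decay.

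**Lemma 3 (Halving).** *In the setting of Lemma 2, let $q_v$ be positive decoders with $\mathsf v_\kappa(q_v)\le b$, and let $e:=\mathbb E\,D(Q_V\|q_V)$. Then*
$$2I(V;X_1)\le I(V;X_0)+e+\nu+b-D(Q\|P).$$

Taking $V$ to be the starting point of the tilted chain gives the first testing theorem.

**Theorem 1.** *Let $J\ge1$, and suppose that $\mathsf v_\kappa(S^j(x,\cdot))\le b$ for all $x\in\mathcal X$ and $1\le j\le J$. Then every $Q>0$ satisfies*
$$D(Q\|P)\le\frac{J+1}{\kappa}\,\mathcal N(Q)+b+\frac{H(Q)}{2^J-1}.$$

The last term is at most one as soon as $J\ge\Lambda_n+1$.

### B. Evaluation of the Gap Curve

Consider the channel setting. Let $i_0$ be the least integer with $2^{-i_0}\le\lambda P_*/4$. Let the codebook $\mathcal C_J$ consist of $P$, the $n$ point masses, and all rows of $S,\dots,S^J$ for each $\kappa\in\{1,2^{-1},\dots,2^{-i_0}\}$.

An encoder $P_{U|X}$ with values in $\mathcal C_J$ has *gain*
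$$\gamma(U):=\mathbb E\log\frac{U(X)}{P(X)}\le I(X;U).$$
We allow the point mass at $x$ to be output only when $X=x$, so the gain is finite. Define
$$\widehat{\mathsf G}_J(R):=\min\{I(X;U|Y):\ \gamma(U)\ge R\}.\tag{2}$$
The objective is convex in $P_{U|X}$ and the constraint is linear. The number of variables is polynomial in $J$ and the bit length of $P_{XY}$.

**Theorem 2.** *Let $R\ge0$ and $\delta>0$ satisfy $R+\delta\le H(X)$, and set $J=\lceil\log_2(1+H(X)/\delta)\rceil$. Then*
$$\mathsf G(R)\le\widehat{\mathsf G}_J(R)\le2(J+1)\,\mathsf G(R+\delta).$$

There is no additive error in the gap, so the theorem remains informative however small the gap is. A rate slack of $\varepsilon H(X)$ costs a factor $O(\log(2/\varepsilon))$ on every alphabet. A slack of one bit costs $O(\Lambda_n)$.

### C. Removing the Defect

Theorem 1 says nothing about distributions with small $D(Q\|P)$, and these may determine $\rho$. The spectral gap alone does not control them, because $Q/P$ can still be enormous on a set of tiny mass. The next theorem covers this range.

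**Theorem 3 (Tightening).** *For every $b\ge1$ there is a constant $C_b$, depending only on $b$, with the following property. If*
$$\mathrm{Ent}(g)\le\tau\,\mathcal N(g)+b\,P(g)\qquad\text{for all }g>0,$$
*then $1/\rho\le C_b(\tau+1/\lambda)$.*

## III. Approximating the Contraction Constant

In Theorem 1, each halving of the side information adds $\nu$ to the mismatch between the decoder and the tilted posterior. This is the source of the factor $\Lambda_n$. We now pay the mismatch of $J$ steps once and use their contraction $r$ times. The results of this section are proved in Appendix B.

### A. Resampled Decoders

A *model* is a joint distribution $\mu(v,x)$ of side information and a point of $\mathcal X$. Given $v$, a *child* is a sample from $\mu(\cdot|v)S^J$. *Resampling with $j$ children* replaces $v$ by $j$ conditionally independent children. It produces the model
$$\mu'\big((z_1,\dots,z_j),x\big):=\sum_v\mu(v,x)\prod_{i=1}^j\big(\mu(\cdot|v)S^J\big)(z_i).\tag{3}$$
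The marginal of $x$ is unchanged.

Fix an integer $r\ge1$ and set
$$m_\ell:=(8r)^\ell,\qquad m:=m_r,\qquad J:=\big\lceil2r\log_2(8r)+2\Lambda_n/r\big\rceil.\tag{4}$$
Start from $\mu_0(v,x)=P(x)1_{\{v=x\}}$. Consider every model obtained by at most $r$ rounds of resampling, where round $\ell$ uses any number $0\le j<m_\ell$ of children. Let $\mathcal D_{r,\kappa}$ consist of the decoders $\mu(\cdot|v)S^i$, for all these models, all $v$, and $1\le i\le2J$.

**Theorem 4.** *If $\mathsf v_\kappa(q)\le1$ for every $q\in\mathcal D_{r,\kappa}$, then every $Q>0$ satisfies*
$$D(Q\|P)\le\frac{16J}{\kappa}\,\mathcal N(Q)+8.$$

The proof balances two effects. Each round multiplies the side information by at most $m$, and the next $J$ steps divide it by $2^J$. Meanwhile, the growing number of children keeps the Bayes prediction of the next child accurate.

### B. The Algorithm

Compute a rational $\kappa\in[\lambda,2\lambda]$ and repeat the following steps.

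1. Estimate $\max_{q\in\mathcal D_{r,\kappa}}\mathsf v_\kappa(q)$ within $\pm1/4$ by convex optimization.
2. If the estimate is at most $1/2$, stop and output $\hat\rho:=2\kappa$.
3. Otherwise, replace $\kappa$ by $\kappa/2$.

**Theorem 5 (Main result).** *There is a universal constant $C$ such that the following holds. Let $P_{XY}$ or $L$ be given by rational numbers of total bit length $B$. For every $r\ge1$, the algorithm runs in deterministic time $B^{O((8r)^r)}$, and its output satisfies*
$$\rho\le\hat\rho\le C\Big(r\log(8r)+\frac{\Lambda_n}{r}\Big)\rho.$$
*In particular, as $n\to\infty$, both $1-\mathsf{IB}'(0)$ and the modified log-Sobolev constant can be approximated*

- *within $\varepsilon\log\log n+O_\varepsilon(1)$ in polynomial time, for every fixed $\varepsilon>0$;*
- *within $O\big(\sqrt{\log\log n\cdot\log\log\log n}\big)$ in time $B^{(\log n)^{o(1)}}$.*

Neither approximation factor depends on $P_*$ or on the time scale $1/\rho$.

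*Example 1.* Let $X\in\{0,1\}^k$ have an arbitrary law, and let $Y$ be $X$ with one uniformly chosen coordinate erased. Then $1/(k\rho)$ is the best constant $A$ in the approximate tensorization inequality
$$\mathrm{Ent}(f)\le A\sum_{i=1}^k\mathbb E\,\mathrm{Ent}(f\,|\,X_{-i}).$$
Theorem 5 determines $A$ within $O(\log k)$, in time polynomial in the size of the probability table. The spectral gap guarantees only a factor $O(\log(1/P_*))$, and $\log(1/P_*)\ge k\log 2$ when $X$ has full support.

## IV. Summary and Concluding Remarks

We showed that the information bottleneck near its diagonal is captured by convex programs over explicit decoders. This gave a bicriteria approximation of the whole gap curve. Combined with a tightening theorem and a resampling scheme, it also gave approximations of entropy contraction and modified log-Sobolev constants. Their guarantees are exponentially better than the spectral one.

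We have not obtained a constant factor, and we have no lower bound that excludes one. Our analysis stops near $\sqrt{\log\log n}$ because the number of children must grow in each round while staying below $2^J$. We also do not know whether the rate slack in Theorem 2 is necessary.

## Appendix A: Proofs from Section II

We repeatedly use the following fact, which holds by induction for every real $\Delta$:
$$2g_i\le g_{i-1}-\Delta\ \text{ for }1\le i\le J\quad\Longrightarrow\quad2^Jg_J\le g_0-(2^J-1)\Delta.\tag{5}$$

**Proof of Lemma 1.** The first sentence follows from the properties of $d$.

The Dirichlet form $\mathcal E(u):=-\langle u,Mu\rangle_P$ equals $\mathbb E\,\mathsf{var}(u(X)|Y)$ for a channel. For a generator it equals $\sum_{x\ne y}P(x)L(x,y)(u(x)-u(y))^2$. Since $d(a,c)\ge(\sqrt a-\sqrt c)^2$, in both settings
$$\mathcal N(f)\ge\mathcal E(\sqrt f)\ge\lambda\,\mathsf{var}_P(\sqrt f).$$
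If $P(f)=1$, then $f\le1/P_*$. Hence $\mathrm{Ent}(f)\le\mathsf{var}_P(f)\le(4/P_*)\,\mathsf{var}_P(\sqrt f)$, which gives $\rho\ge\lambda P_*/4$.

Finally, for $f=1+\varepsilon u$, the ratio $\mathcal N(f)/\mathrm{Ent}(f)$ tends to $\mathcal E(u)/\mathsf{var}_P(u)$ as $\varepsilon\to0$. So $\rho\le\lambda$. ∎

**Proof of Lemma 2.** Let $f=Q/P$. We first construct a $Q$-reversible generator $M_Q$ with the same off-diagonal support as $M$ and with two properties. The first is
$$\sum_{x\ne y}Q(x)\,d\big(M_Q(x,y),M(x,y)\big)\le\mathcal N(f).\tag{6}$$
The second is that every random positive function $h$ with $\mathbb Eh(x)=1$ for all $x$ satisfies
$$\mathbb E\,\mathcal N(fh)\le\mathcal N(f)+\mathbb E\langle-M_Qh,\log h\rangle_Q.\tag{7}$$

*Channels.* Let $Q_{XY}=QP_{Y|X}$. Define $K_Q$ as $K$, with $Q_{X|Y}$ in place of $P_{X|Y}$, and put $M_Q=K_Q-I$. The left side of (6) is at most $\sum_xQ(x)D(K_Q(x,\cdot)\|K(x,\cdot))$. By convexity, this is at most
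$$\sum_yQ_Y(y)\,D(Q_{X|Y=y}\|P_{X|Y=y})=\mathcal N(f).$$

For (7), let $\tilde h(y)=\mathbb E_Q[h(X)|Y=y]$, so that $\overline{fh}=\bar f\tilde h$. Expanding the logarithms and using $\mathbb Eh=\mathbb E\tilde h=1$ gives
$$\mathbb E\,\mathcal N(fh)=\mathcal N(f)+\mathbb E\big[Q(h\log h)-Q_Y(\tilde h\log\tilde h)\big].$$
Jensen's inequality gives $\log\tilde h\ge\mathbb E_Q[\log h(X)|Y]$. Therefore $Q_Y(\tilde h\log\tilde h)\ge\langle K_Qh,\log h\rangle_Q$, and (7) follows.

*Generators.* For $x\ne y$, put
$$M_Q(x,y):=L(x,y)+\frac{Q(y)L(y,x)}{Q(x)}.$$
Since $d(a+t,c+t)\le d(a,c)$ for $t\ge0$, the $(x,y)$ term of (6) is at most $P(y)L(y,x)\,d(f(y),f(x))$. Summing proves (6).

For (7), note that
$$\mathbb E\,d\big(f(x)h(x),f(y)h(y)\big)=d\big(f(x),f(y)\big)+f(x)\,\mathbb E\,d\big(h(x),h(y)\big).$$
On the other hand,
$$\langle-M_Qh,\log h\rangle_Q=\sum_{x\ne y}Q(x)L(x,y)\big[d(h(x),h(y))+d(h(y),h(x))\big].$$
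These two identities give (7).

*The kernel.* Set $S_Q=\kappa(\kappa I-M_Q)^{-1}$. It is positive and $Q$-reversible. Start the jump processes with generators $M_Q$ and $M$ from $Q$. The first is stationary, so the relative entropy between their path laws on $[0,t]$ is $t$ times the left side of (6). By data processing,
$$\sum_xQ(x)\,D\big(e^{tM_Q}(x,\cdot)\|e^{tM}(x,\cdot)\big)\le t\,\mathcal N(Q).$$
Averaging over an exponential time of mean $1/\kappa$ and using convexity proves part 1.

For part 2, let $h_i$ be the density, with respect to $Q$, of the law of $X_i$ given $V$. Reversibility gives $h_1=S_Qh_0>0$. Hence $h_0-h_1=-M_Qh_1/\kappa$. Convexity of $t\log t$ now gives
$$Q(h_0\log h_0)-Q(h_1\log h_1)\ge\langle h_0-h_1,\log h_1\rangle_Q=\frac1\kappa\langle-M_Qh_1,\log h_1\rangle_Q.$$
The expectation of the left side is $I(V;X_0)-I(V;X_1)$. Applying (7) with $h=h_1$ completes the proof. ∎

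**Proof of Lemma 3.** Since $\mathbb EQ_V=Q$,
$$\mathbb E\Big[\mathbb E_{Q_V}\log\frac{q_V}{P}\Big]=\mathbb E\,D(Q_V\|P)-e=D(Q\|P)+I(V;X_1)-e.$$
By Definition 1, the left side is at most $b+\mathbb E\,\mathcal N(Q_V)/\kappa$. Apply part 2 of Lemma 2 and rearrange. ∎

**Proof of Theorem 1.** Let $X_0,X_1,\dots$ be the stationary chain with kernel $S_Q$. Put $g_j=I(X_0;X_j)$, so that $g_0=H(Q)$. Part 1 of Lemma 2, the chain rule and data processing give
$$\sum_xQ(x)\,D\big(S_Q^j(x,\cdot)\|S^j(x,\cdot)\big)\le j\nu.\tag{8}$$
Apply Lemma 3 to the step from $X_{j-1}$ to $X_j$, with $V=X_0$ and $q_x=S^j(x,\cdot)$. This yields $2g_j\le g_{j-1}-\Delta$ for $1\le j\le J$, where $\Delta=D(Q\|P)-b-(J+1)\nu$. Since $g_J\ge0$, (5) gives $\Delta\le H(Q)/(2^J-1)$. ∎

**Proof of Theorem 2.** The first inequality follows from $\gamma(U)\le I(X;U)$.

For the second, let $T$ be any finite-valued encoder with $I(X;T)\ge R+\delta$. Put $N:=I(X;T|Y)=\mathbb E\,\mathcal N(P_{X|T})$. Define
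$$b(\kappa):=\max_U\{\gamma(U)-I(X;U|Y)/\kappa\},$$
where the maximum is over the encoders allowed in (2), without the constraint on the gain. We claim that
$$b(\kappa)\ge R-2(J+1)N/\kappa\qquad\text{for all }\kappa\in(0,\infty].\tag{9}$$

First let $\kappa$ be one of the dyadic values in the codebook. By mixing the posteriors $P_{X|T=t}$ with $P$ and passing to the limit, we may assume that they are positive. Given $T=t$, run the stationary tilted chain for $Q=P_{X|T=t}$. Unconditionally, each $X_j$ has law $P$. So $U_j:=S^j(X_0,\cdot)$ defines an allowed encoder of the source $X_j$.

Put $g_j=I(X_0;X_j|T)$. By (8), the gain of this encoder is at least
$$I(X;T)+g_j-jN/\kappa.$$
Since $U_j$ is a function of $(T,X_0)$, convexity of $\mathcal N$ and part 2 of Lemma 2 bound its cost $I(X;U_j|Y)$ by
$$N+\kappa(g_{j-1}-g_j).$$
Hence $2g_j\le g_{j-1}-\Delta$ for $1\le j\le J$, where $\Delta=I(X;T)-b(\kappa)-(J+1)N/\kappa$. As $g_0\le H(X)\le(2^J-1)\delta$, (5) gives $\Delta\le\delta$. Thus
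$$b(\kappa)\ge R-(J+1)N/\kappa.$$
The function $b$ is nondecreasing. Rounding $\kappa$ down to a dyadic value therefore proves (9) on $[2^{-i_0},1]$.

If $\kappa<2^{-i_0}$, then $\kappa\le\rho$ by Lemma 1, so $N\ge\kappa I(X;T)$. The right side of (9) is then nonpositive, and the constant encoder $U=P$ suffices.

If $\kappa\ge1$, let $U$ be the point mass at $X$. Its objective is
$$(1-1/\kappa)H(X)+I(X;Y)/\kappa\ \ge\ (1-1/\kappa)I(X;T)+I(Y;T)/\kappa\ =\ I(X;T)-N/\kappa.$$
This completes the proof of (9).

Now let $\mathcal A$ be the set of pairs $(s,c)$ such that some allowed encoder has gain at least $s$ and cost at most $c$. This set is closed and convex, and it contains $(0,0)$. Suppose that $(R,2(J+1)N)\notin\mathcal A$. Then some functional $\alpha s-\beta c$, with $\alpha,\beta\ge0$, is strictly larger at this point than its supremum over $\mathcal A$. Since $(0,0)\in\mathcal A$, we have $\alpha>0$. This contradicts (9) with $\kappa=\alpha/\beta$.

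Hence $\widehat{\mathsf G}_J(R)\le2(J+1)N$. Minimizing over $T$ finishes the proof. ∎

**Proof of Theorem 3.** We write $\lesssim$ for inequality up to a factor depending only on $b$. We use the comparison
$$d(a,c)\asymp(\sqrt a-\sqrt c)^2\big(1+\log_+(a/c)\big).\tag{10}$$
It holds with universal constants. Indeed, the ratio of the two sides is a positive continuous function of $a/c$, with limits $1,2,1$ at $0,1,\infty$.

Fix $f>0$ with $P(f)=1$, and let $s_0=e^{2(b+1)}$. For $s\ge s_0$, put $p_s=P(f>s)\le1/s$. All integrals below are over those $s\ge s_0$ with $p_s>0$. Define
$$R_s:=\log\frac1{p_s}\ge\log s,\qquad u_s(a):=\big(\min\{\sqrt a,s\}-\sqrt s\big)_+,$$
$$\phi_s(a):=u_s(a)^2+p_s,\qquad w_s:=P\big(u_s(f)^2\big).$$

*Step 1: apply the defective inequality to each truncation.* Use the variational bound $\mathrm{Ent}(g)\ge P(gh)-P(g)\log P(e^h)$ with $g=\phi_s(f)$ and $h=R_s1_{\{f>s\}}$. Since $P(e^h)\le2$, it gives
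$$\mathrm{Ent}(\phi_s(f))\ge R_sw_s-(w_s+p_s).$$
The hypothesis then yields $R_sw_s\le\tau\mathcal N(\phi_s(f))+(b+1)(w_s+p_s)$. Because $R_s\ge2(b+1)$,
$$w_s\le2\tau\,\frac{\mathcal N(\phi_s(f))}{R_s}+p_s.\tag{11}$$

*Step 2: add up the dissipations.* We claim that for all $a,c>0$,
$$\int\frac{d(\phi_s(a),\phi_s(c))}{R_s}\,\frac{ds}s\lesssim d(a,c).\tag{12}$$
Let $z=\max\{a,c\}$ and $W=(\sqrt a-\sqrt c)^2$. The integrand vanishes unless $\min\{a,c\}<s^2$ and $s<z$. We also have
$$\big(\sqrt{\phi_s(a)}-\sqrt{\phi_s(c)}\big)^2\le\min\{W,s^2\},\qquad1+\log_+\frac{\phi_s(a)}{\phi_s(c)}\le4R_s.\tag{13}$$
The second bound holds because the ratio is at most $1+s^2/p_s\le2p_s^{-3}$, and $R_s\ge4$. We estimate the integrand through (10) on two ranges.

Suppose first that $s\le\sqrt z/2$. If the integrand is nonzero somewhere in this range, then $\min\{a,c\}<z/4$, so $W\ge z/4$. By (13), this range contributes $\lesssim\int_0^{\sqrt z/2}s\,ds\lesssim W$.

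Suppose next that $\sqrt z/2<s<z$. With $s_1=\max\{s_0,\sqrt z/2\}$, we have $z\le s_1^3$. On this range, therefore,
$$\int\frac{ds}{sR_s}\le\int_{s_1}^{s_1^3}\frac{ds}{s\log s}=\log3.\tag{14}$$
So the term $1$ in (10) contributes $\lesssim W$. The logarithmic term is nonzero only when $a>c$. In that case we split the range once more.

- For $c/4<s<a$, the bounds (13) give a contribution $\lesssim W\log(4a/c)$.
- For $s\le c/4$, we have $u_s(c)\ge\frac12\min\{\sqrt c,s\}$ and $u_s(a)\le\min\{\sqrt a,s\}$. Hence $\phi_s(a)/\phi_s(c)\le4a/c$. By (14), the contribution is again $\lesssim W\log(4a/c)$.

Together with (10), these estimates prove (12).

For a channel, the conditional mean minimizes the expectation of $d$ over its second argument. Therefore
$$\mathcal N(\phi_s(f))\le\mathbb E\,d\big(\phi_s(f(X)),\phi_s(\bar f(Y))\big).$$
For a generator, (12) applies term by term. In both settings we obtain
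$$\int\frac{\mathcal N(\phi_s(f))}{R_s}\,\frac{ds}s\lesssim\mathcal N(f).\tag{15}$$

*Step 3: recover the entropy.* Let $a\ge s_0^2$ be a value of $f$; note that $a>256$. For $s\in[\sqrt a,a/4]$ we have $u_s(a)^2\ge a/4$. Hence
$$\int u_s(a)^2\,\frac{ds}s\ge\frac a4\log\frac{\sqrt a}4\ge\frac{a\log a}{16}\ge\frac{d(a,1)}{16}.$$
For $a<s_0^2$, (10) gives $d(a,1)\lesssim(\sqrt a-1)^2$. Since $\mathrm{Ent}(f)=P(d(f,1))$, it follows that
$$\mathrm{Ent}(f)\lesssim P\big((\sqrt f-1)^2\big)+\int w_s\,\frac{ds}s.$$
Moreover, by Lemma 1,
$$\int p_s\,\frac{ds}s=P\big(\log_+(f/s_0)\big)\le P\big((\sqrt f-1)^2\big)\le2\,\mathsf{var}_P(\sqrt f)\le\frac{2\mathcal N(f)}\lambda.$$
Integrating (11) and using (15) now gives $\mathrm{Ent}(f)\lesssim(\tau+1/\lambda)\,\mathcal N(f)$. ∎

## Appendix B: Proofs from Section III

**Proof of Theorem 4.** Write $R=D(Q\|P)$ and $\nu=\mathcal N(Q)/\kappa$. Suppose the conclusion fails. Then
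$$R\ge8\qquad\text{and}\qquad J\nu\le R/16.$$
The choice (4) ensures that
$$m\ge8,\qquad2^J\ge m^2,\qquad2^{Jr/2}\ge\log n.\tag{16}$$

We construct two sequences of models, $\mu_\ell$ and $\sigma_\ell$, using the same number of children for both in each round. The models $\mu_\ell$ are among those that define $\mathcal D_{r,\kappa}$. The models $\sigma_\ell$ start from $\sigma_0(v,x)=Q(x)1_{\{v=x\}}$ and use $S_Q$ in place of $S$ in (3). The $x$-marginal of each $\sigma_\ell$ is $Q$.

At level $\ell$, draw $(V,X_0)\sim\sigma_\ell$ and generate $X_1,X_2,\dots$ from $X_0$ with kernel $S_Q$. Define
$$E_\ell:=D(\sigma_\ell\|\mu_\ell),\qquad g_{\ell,i}:=I(V;X_i),$$
$$e_{\ell,i}:=\mathbb E\,D\big(\sigma_\ell(\cdot|V)S_Q^i\,\big\|\,\mu_\ell(\cdot|V)S^i\big).$$
The chain rule, data processing and part 1 of Lemma 2 give
$$e_{\ell,0}\le E_\ell,\qquad e_{\ell,i+1}\le e_{\ell,i}+\nu.\tag{17}$$
Lemma 3 gives
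$$2g_{\ell,i}\le g_{\ell,i-1}+e_{\ell,i}+\nu+1-R,\qquad1\le i\le2J.\tag{18}$$

*Step 1: the prediction of a child stays accurate.* We choose the numbers of children so that
$$E_\ell\le m_\ell R,\qquad e_{\ell,J}\le\frac R{16}+\frac{\ell R}{8r},\qquad0\le\ell\le r.\tag{19}$$
For $\ell=0$, this follows from $E_0=R$, $e_{0,0}=0$ and (17).

Assume (19) at level $\ell-1$. In each of the two models, draw $m_\ell$ conditionally independent children $Z_1,\dots,Z_{m_\ell}$ of $V$. The relative entropy between the two laws of $(V,X_0,Z_1,\dots,Z_{m_\ell})$ is
$$A:=E_{\ell-1}+m_\ell\,e_{\ell-1,J}.$$
By data processing, the relative entropy between the two laws of $(Z_1,\dots,Z_{m_\ell})$ is at most $A$. The chain rule splits it into $m_\ell$ terms. So for some $0\le j<m_\ell$, the conditional relative entropy of $Z_{j+1}$ given $(Z_1,\dots,Z_j)$ is at most $A/m_\ell$.

Resample with this $j$. By (3), that conditional relative entropy is exactly $e_{\ell,J}$. Hence
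$$e_{\ell,J}\le e_{\ell-1,J}+\frac{E_{\ell-1}}{m_\ell}\le e_{\ell-1,J}+\frac R{8r}.$$
Data processing also gives
$$E_\ell\le A\le m_{\ell-1}R+\tfrac3{16}m_\ell R\le m_\ell R.$$
This proves (19).

*Step 2: the side information decays.* By (17)–(19) and $(J+1)\nu+1\le R$, we have $2g_{\ell,i}\le g_{\ell,i-1}+mR$ for $1\le i\le J$. By (5),
$$g_{\ell,J}\le2^{-J}g_{\ell,0}+mR.$$
In round $\ell$, the children and $X_0$ are mutually independent given the previous side information $V$. Therefore
$$g_{\ell,0}=I(Z_1,\dots,Z_j;X_0)\le I(Z_1,\dots,Z_j;V)\le m\,g_{\ell-1,J}.$$
Put $\omega=m2^{-J}$. By (16), $\omega\le2^{-J/2}\le1/8$. We have shown that $g_{\ell,J}\le\omega\,g_{\ell-1,J}+mR$, and also $g_{0,J}\le\log n+mR$. Using (16) again,
$$g_{r,J}\le\omega^r\log n+2mR\le3mR.\tag{20}$$

*Step 3: contradiction.* For $J<i\le2J$, (17) and (19) give $e_{r,i}\le3R/16+J\nu\le R/4$. Since $\nu+1\le R/4$, inequality (18) becomes
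$$2g_{r,i}\le g_{r,i-1}-R/2.$$
By (5) and (20),
$$0\le2^Jg_{r,2J}\le3mR-(2^J-1)R/2.$$
So $2^J\le6m+1$. This contradicts $2^J\ge m^2\ge8m$. ∎

**Proof of Theorem 5.** *Termination.* If $\kappa\le\rho$, every decoder has nonpositive value, and the algorithm stops. By Lemma 1, this happens after $O(\log(1/P_*))$ iterations at the latest.

*Lower bound on the output.* Let $\kappa$ be the final rate. If the algorithm stops in its first iteration, then $\rho\le\lambda\le\kappa$. Otherwise, some decoder had positive value at rate $2\kappa$, so $\rho<2\kappa$. In both cases $\rho\le\hat\rho$.

*Upper bound on the output.* At the final rate, every decoder in $\mathcal D_{r,\kappa}$ has value at most $1$. By Theorem 4 and homogeneity,
$$\mathrm{Ent}(g)\le\frac{16J}\kappa\,\mathcal N(g)+8P(g)\qquad\text{for all }g>0.$$
Theorem 3 and $\kappa\le2\lambda$ give $1/\rho\le C_8(16J+2)/\kappa$. Hence $\hat\rho\le36C_8J\rho$. By (4), this is the stated bound.

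*Running time.* The law $P$ and the kernel $S$ are obtained by rational linear algebra. The eigenvalue $\lambda$ is at least $2^{-B^{O(1)}}$ and can be approximated within a factor $2$ in polynomial time.

There are at most $(r+1)m^r$ models, each with at most $n^m$ entries. In exact arithmetic, round $\ell$ multiplies bit lengths by at most $B^{O(m_\ell)}$, and $\sum_\ell m_\ell\le2m$. So all the decoders can be computed in time $B^{O(m)}$. Each is positive and rational, so $\psi=\log(q/P)$ satisfies $\|\psi\|_\infty\le B^{O(m)}$.

To estimate $\mathsf v_\kappa(q)$, restrict the supremum to $Q\ge\eta P$. By concavity, this lowers it by at most $2\eta\|\psi\|_\infty$. The loss is at most $1/8$ for a suitable $\eta=B^{-O(m)}$. On the restricted simplex, the objective is concave, the logarithm of its Lipschitz constant is $B^{O(m)}$, and its value and gradient can be evaluated efficiently to any precision. The ellipsoid method [19] therefore finds its maximum within $1/8$ in time $B^{O(m)}$.

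*The two special cases.* For the first, take $r=\lceil 2C/\varepsilon\rceil$. For the second, take $r=\lceil\sqrt{\Lambda_n/\log(2\Lambda_n)}\rceil$. Then $J=O(\sqrt{\Lambda_n\log(2\Lambda_n)})$, and $m\le2^{J/2}=(\log n)^{o(1)}$. ∎

## References

[1] S. Asoodeh and F. P. Calmon, "Bottleneck problems: Information and estimation-theoretic view," arXiv:2011.06208, 2020.

[2] N. Tishby, F. C. Pereira, and W. Bialek, "The information bottleneck method," in *Proc. Allerton Conf.*, 1999.

[3] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inform. Theory*, vol. 2, 1973.

[4] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.

[5] V. Anantharam, A. Gohari, S. Kamath, and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133, 2013.

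[6] S. G. Bobkov and P. Tetali, "Modified logarithmic Sobolev inequalities in discrete settings," *J. Theoret. Probab.*, vol. 19, 2006.

[7] P. Caputo, G. Menz, and P. Tetali, "Approximate tensorization of entropy at high temperature," *Ann. Fac. Sci. Toulouse Math.*, vol. 24, 2015.

[8] P. Diaconis and L. Saloff-Coste, "Logarithmic Sobolev inequalities for finite Markov chains," *Ann. Appl. Probab.*, vol. 6, 1996.

[9] R. Bruno and U. Vaccaro, "The information bottleneck and the privacy funnel are NP-hard," arXiv:2610.22272, 2026.

[10] O. Faust and H. Fawzi, "Sum-of-squares proofs of logarithmic Sobolev inequalities on finite Markov chains," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[11] J. Hermon and Y. Peres, "A characterization of $L_2$ mixing and hypercontractivity via hitting times and maximal inequalities," arXiv:1609.07557, 2016.

[12] J. Salez, K. Tikhomirov, and P. Youssef, "Upgrading MLSI to LSI for reversible Markov chains," *J. Funct. Anal.*, vol. 285, 2023.

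[13] M. D. Donsker and S. R. S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time, I," *Comm. Pure Appl. Math.*, vol. 28, 1975.

[14] N. Tishby and N. Slonim, "Data clustering by Markovian relaxation and the information bottleneck method," in *Proc. NIPS*, 2000.

[15] S. Arora, B. Barak, and D. Steurer, "Subexponential algorithms for unique games and related problems," in *Proc. FOCS*, 2010.

[16] O. S. Rothaus, "Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities," *J. Funct. Anal.*, vol. 64, 1985.

[17] D. Bakry, T. Coulhon, M. Ledoux, and L. Saloff-Coste, "Sobolev inequalities in disguise," *Indiana Univ. Math. J.*, vol. 44, 1995.

[18] A. R. Barron, "Are Bayes rules consistent in information?" in *Open Problems in Communication and Computation*. Springer, 1987.

[19] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
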